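# Limits of Efficient Subgame-Perfect Play in the Brier Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Brier game on $K$ outcomes with squared Mahalanobis loss, where the loss matrix is part of the input. Koolen, Malek and Bartlett gave an efficient strategy that is optimal after every history, provided that the matrix is aligned with the simplex. We study what is possible without alignment. Let $R$ be the Mahalanobis radius of the simplex. For every matrix and horizon, a strategy that solves two convex quadratic programs per round is within $R^2/4$ of the value of every subgame. Conversely, approximating that value to within a small constant times $R^2$ is NP-hard. If local pseudorandom generators with linear stretch exist, no polynomial-time strategy is within a small constant times $R^2$ of it in all subgames. At accuracy $K^{-\delta}R^2$, for any fixed $\delta>0$, both evaluating and playing subgames are PSPACE-hard.

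## 1 Introduction

A minimax strategy protects the learner against a perfect adversary. A *subgame-perfect* strategy does more: after every history it guarantees the smallest regret that can still be guaranteed, and so it profits fully from the adversary's mistakes. Koolen, Malek and Bartlett [KMB14] found such a strategy, in closed form, for the game of Figure 1. There $\triangle$ is the probability simplex in $\mathbb R^K$ and $\|x\|_W^2=x^\top W^{-1}x$.

> Given: $T$ and a symmetric $W\succ0$. In round $t=1,\dots,T$:
> - the learner predicts $a_t\in\triangle$;
> - the adversary reveals $x_t\in\triangle$;
> - the learner pays $\frac12\|a_t-x_t\|_W^2$.
>
> Figure 1: The Brier game

Their solution requires $W$ to be *aligned with the simplex*. Geometrically, the point of the hyperplane $\mathbf 1^\top c=1$ that is equidistant from all vertices must lie in $\triangle$.

One might expect this condition to be a convenience. For every $W$, each step of the backward induction is a concave maximization, and the value of the whole game has a simple formula. We show that the condition nevertheless cannot be dropped unless $\mathrm P=\mathrm{PSPACE}$. Under a cryptographic assumption, we also determine up to a constant factor how much an efficient learner loses on the worst matrices.

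## 2 Outline

The *regret-to-go* of a strategy at a history $h=(x_1,\dots,x_n)$ is

$$\sup_{x_{n+1},\dots,x_T}\left\{\sum_{t=n+1}^T\tfrac12\|a_t-x_t\|_W^2-\min_{a\in\triangle}\sum_{t=1}^T\tfrac12\|a-x_t\|_W^2\right\}.$$

Its minimum over strategies is the *value-to-go* $V(h)$. The *excess* of a strategy is the supremum over $h$ of its regret-to-go minus $V(h)$. Subgame-perfect strategies are those with excess zero. The natural unit is the squared radius

$$R^2=\min_{c\in\triangle}\max_i\|e_i-c\|_W^2 .$$

An algorithm receives a rational $W$, the horizon in unary, and a rational history. Strategies are deterministic. Our results are as follows, where $\varepsilon>0$ stands for a small constant.

| Additive accuracy | Computing $V(h)$ | Playing with this excess |
|---|---|---|
| $R^2/4$, plus rounding error | polynomial time (Theorem 4.3) | polynomial time (Theorem 4.3) |
| $\varepsilon R^2$ | NP-hard (Theorem 5.4) | not in polynomial time, if local generators exist (Theorem 5.6) |
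| $K^{-\delta}R^2$, any fixed $\delta>0$ | PSPACE-complete (Theorem 5.5) | PSPACE-hard (Theorem 5.5) |

Section 3 rewrites the adversary's task as a tracking problem. Section 4 solves this problem approximately, and Section 5 encodes stochastic satisfiability in it.

### 2.1 Related work

The coefficients $\alpha_t$ below come from Takimoto and Warmuth [TW00], and our one-step duality argument is that of [KMB14, Lemma 4.2]. Later work [Bar15, Mal17] showed that, for any compact outcome set, shrinking towards the centre of the smallest enclosing ball is minimax *from the empty history*. For every non-aligned $W$, that strategy has excess $\Omega(\ln T)$, as we show in Section 4.1. Our strategy chooses a new centre in each round and has excess bounded independently of $T$ and $K$. Its potential is a relaxation in the sense of [RSS12].

Hardness results are known for optimal mistake-bound learning [FL98] and for optimizing against a fixed no-regret learner [ADR25]. We know of none for the Brier game. Our reduction starts from games against nature [Pap85]. The counting argument in Theorem 5.6 is adapted from Applebaum, Ishai and Kushilevitz [AIK08]. Daniely and Vardi [DV21] use local generators to prove hardness of batch learning.

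## 3 The Adversary's Problem

Apply $W^{-1/2}$. The vertices become a set $Y$ with Gram matrix $W^{-1}$, both players play in $\operatorname{conv}Y$, and the norm is the Euclidean norm $|\cdot|$. This picture makes sense for any finite family $Y$, so we temporarily allow singular Gram matrices.

For a history $y_1,\dots,y_n$ with sum $s$, we have $2V=U_n(s)-\sum_{t\le n}|y_t|^2$, where

$$U_T(s)=\frac{|s|^2}{T},\qquad U_{t-1}(s)=\min_a\max_y\big\{|a|^2-2a\cdot y+U_t(s+y)\big\}.\tag{1}$$

Put $\alpha_T=1/T$ and $\alpha_{t-1}=\alpha_t+\alpha_t^2$. A *process* is a random sequence $y_{n+1},\dots,y_T$ in $Y$. We write $S_t=y_{n+1}+\dots+y_t$ and $\mu_t=\mathbb E[y_t\mid\text{past}]$, and call $d_t=\mu_t-\alpha_tS_{t-1}$ the *tracking error*.

**Lemma 3.1.** *The minimax prediction in (1) is the mean of a distribution on $Y$ whose support consists of best responses to that prediction. Moreover,*

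$$U_n(s)=\frac{|s|^2}{T}+\max_{\text{processes}}\mathbb E\sum_{t>n}\Big(\alpha_t|y_t|^2+\frac{2s\cdot y_t}{T}-|d_t|^2\Big).\tag{2}$$

*Proof.* If $U_t$ is convex, the maximum in (1) is attained in $Y$. The minimax theorem then gives a saddle point $(a,p)$, where $p$ is a distribution on $Y$ with mean $a$, and

$$U_{t-1}(s)=\max_p\big\{\mathbb E_pU_t(s+y)-|\mathbb E_py|^2\big\}.$$

This is again convex. By induction, $U_n(s)$ is the largest expected payoff of a process against the predictions $a_t=\mu_t$.

Telescoping $\alpha_t|S_t|^2$ shows that, for any predictions, the payoff $\sum_{t>n}(|a_t|^2-2a_t\cdot y_t)+|s+S_T|^2/T$ equals

$$\frac{|s|^2}{T}+\sum_{t>n}\Big(\alpha_t|y_t|^2+\frac{2s\cdot y_t}{T}+X_t\Big),\qquad X_t=|a_t-y_t|^2-|\alpha_tS_{t-1}-y_t|^2.\tag{3}$$

Finally, $\mathbb E[X_t\mid\text{past}]=|a_t-\mu_t|^2-|d_t|^2$. $\square$

The recursion for $\alpha_t$ also gives

$$k_t:=\frac1{\alpha_t}-t=\sum_{j>t}\frac{\alpha_j}{1+\alpha_j}.\tag{4}$$

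Hence $1/T\le\alpha_t\le1/t$ and $\alpha_{t-1}-\alpha_t\ge1/T^2$. For $t\ge T/2$ we have $k_t\le1$, so $\alpha_t\ge1/(t+1)$.

**Lemma 3.2.** *If two Gram matrices differ entrywise by at most $\eta$, then their regrets and values differ by at most $4T\eta$, and their squared radii by at most $4\eta$. From a symmetric rational entrywise $\eta/(4K)$-approximation of a Gram matrix, one can compute a rational $G\succeq(\eta/4)I$ that is entrywise within $\eta$ of that Gram matrix.*

*Proof.* Since $\|a-x\|_1\le2$ on the simplex, each squared distance changes by at most $4\eta$. For the second claim, add $(\eta/2)I$ to the approximation. $\square$

## 4 The Re-centred Strategy

Let $A_n=\sum_{t>n}\alpha_t$. For a centre $c$, define

$$\Phi_n(s,c)=\alpha_n|s-nc|^2+2c\cdot s-n|c|^2+A_n\max_{y\in Y}|y-c|^2,\qquad \Phi_n(s)=\min_c\Phi_n(s,c).$$

After $n$ rounds, the *re-centred strategy* finds a minimizer $c$ and predicts the projection of $c+\alpha_{n+1}(s-nc)$ onto $\operatorname{conv}Y$.

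The minimization is convex. To see this, fix $n<T$ and define vectors indexed by $n<t\le T$:

$$\alpha=(\alpha_t),\qquad u_t=1-(t-1)\alpha_t=\alpha_t(1+k_t),\qquad v=u+n\alpha.$$

We have $\alpha_tu_t=t\alpha_t-(t-1)\alpha_{t-1}$ and $u_t^2=1+\alpha_t-t^2\alpha_t+(t-1)^2\alpha_{t-1}$. Summing gives

$$\alpha\cdot u=1-n\alpha_n=\alpha_nk_n,\qquad |u|^2=A_n-n\alpha_nk_n,\qquad u\cdot v=A_n.\tag{5}$$

So $\Phi_n(s,\cdot)$ is $|u|^2|c|^2$ plus a maximum of $K$ affine functions.

**Lemma 4.1.** *From any state, the payoff against the re-centred strategy is at most $\Phi_n(s)$.*

*Proof.* For $a=c+\alpha_{n+1}(s-nc)$, expanding the squares gives

$$|a|^2-2a\cdot y+\Phi_{n+1}(s+y,c)=\Phi_n(s,c)-\alpha_{n+1}\Big(\max_{y'\in Y}|y'-c|^2-|y-c|^2\Big).\tag{6}$$

The bracket is nonnegative on $\operatorname{conv}Y$. Projecting $a$ and re-optimizing the centre in $\Phi_{n+1}$ can only decrease the left side. At the end of the game, $\Phi_T(s,c)=|s|^2/T$. $\square$

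**Lemma 4.2.** *At every state, $U_n(s)\ge\Phi_n(s)-R^2/2$. Also $U_0(0)=\Phi_0(0)$.*

*Proof.* Assume $n<T$. Both $U_n-\sum_{t\le n}|y_t|^2$ and $\Phi_n-\sum_{t\le n}|y_t|^2$ are invariant under translations of the game. We may therefore assume that $s=0$ and $0\in\operatorname{conv}Y$. Exchanging the minimum over $c$ with a maximum over distributions on $Y$ gives

$$\Phi_n(0)=\max_p\Big\{A_n\mathbb E_p|y|^2-\frac{A_n^2|\mathbb E_py|^2}{|u|^2}\Big\}.\tag{7}$$

Let $p$ be a maximizer and $\mu$ its mean. Consider the following urn process. In round $t$, it repeats each of $y_{n+1},\dots,y_{t-1}$ with probability $\alpha_t$, and with the remaining probability $v_t$ it draws afresh from $p$. Every $y_t$ has law $p$, and $d_t=v_t\mu$. By (2) and (5),

$$\Phi_n(0)-U_n(0)\le|\mu|^2\Big(|v|^2-\frac{(u\cdot v)^2}{|u|^2}\Big)=\frac{|\mu|^2}{|u|^2}\,n^2\Gamma,\qquad\Gamma=|\alpha|^2|u|^2-(\alpha\cdot u)^2.\tag{8}$$

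This vanishes for $n=0$. For $n\ge1$ we bound the two factors.

Some distribution on $Y$ has mean zero, so (7) is nonnegative. By (5), this says that

$$n\alpha_nk_n\frac{|\mu|^2}{|u|^2}\le\mathbb E_p|y-\mu|^2\le R^2.$$

Next use Lagrange's identity, (4), and $\sum_{t'\ge j}\alpha_{t'}^2\le\alpha_{j-1}=\alpha_j(1+\alpha_j)$. With all indices in $(n,T]$,

$$\Gamma=\sum_{t<t'}\alpha_t^2\alpha_{t'}^2(k_t-k_{t'})^2\le k_n\sum_{t<j\le t'}\alpha_t^2\,\frac{\alpha_j}{1+\alpha_j}\,\alpha_{t'}^2\le k_n\sum_{t<j}\alpha_t^2\alpha_j^2\le\frac{k_n\alpha_n^2}{2}.$$

Thus (8) is at most $n\alpha_nR^2/2\le R^2/2$. $\square$

### 4.1 Analysis of the Re-centred Strategy

**Theorem 4.3.** *For all $W\succ0$ and $T$, the re-centred strategy has excess at most $R^2/4$, and $\frac12\big(\Phi_n(s)-\sum_{t\le n}|y_t|^2\big)$ is within $R^2/4$ of $V(h)$. The strategy is minimax from the empty history, and it is subgame-perfect when $W$ is aligned. These guarantees can be met up to an additional error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.*

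*Proof.* Lemmas 4.1 and 4.2 give the two bounds and the claim about the empty history.

If $W$ is aligned, take $c$ to be the equidistant point. The bracket in (6) then vanishes on $Y$. The prediction $a$ lies in $\operatorname{conv}Y$, so it is the best response to a distribution on $Y$ with mean $a$. By induction, $U_n(s)=\Phi_n(s,c)\ge\Phi_n(s)$.

In the original coordinates, each round requires two convex quadratic programs, with quadratic parts $|u|^2W^{-1}\succeq W^{-1}/T^2$ and $W^{-1}$. Errors in (6) add over the rounds. It therefore suffices to compute the $\alpha_t$ and the solutions to polynomially many bits. $\square$

**Why the centre must move.** Fix a non-aligned $W$, and let $c$ be the centre of the smallest ball containing $Y$. Some vertex lies strictly inside this ball. Put the origin at that vertex, and let the history repeat it $n=\lfloor\sqrt T\rfloor$ times. By (4), $A_n\sim\frac12\ln T$ and $|u|^2\to0$.

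The other vertices are linearly independent, so $\mathbb E_p|y|^2=O(|\mathbb E_py|)$. Then (7) gives $U_n(0)\le O(|u|^2)$. On the other hand, by (6), a vertex on the sphere forces payoff $\Phi_n(0,c)\ge A_n(R^2-|c|^2)$ against the fixed centre $c$. The fixed-centre strategy therefore has excess $\Omega(\ln T)$.

## 5 Hard Brier Games

A *stochastic formula* is a CNF formula in variables $\xi_1,\dots,\xi_N$, divided into $r$ consecutive blocks. The blocks are assigned in order. A *coin block* is assigned uniformly at random. A *choice block* is assigned by a prover who has seen the earlier blocks. The *defect* is the least expected number of violated clauses that a prover can achieve. Private randomness does not help the prover.

Suppose that each variable occurs in fewer than $\Delta$ clauses, where $\Delta\ge2$, and let $\gamma\in(0,1]$. We build a game that separates defect $0$ from defect at least $\gamma N$. Set

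$$\lambda=\lceil(22\Delta^2/\gamma)^2\rceil,\quad n=\lambda N,\quad n'=n+N,\quad T=2n,\quad M=72r^2\lambda^4,\quad L=8\lambda^2M^2.$$

The adversary will first write down an assignment. Afterwards it can keep its tracking error small only if the assignment violates few clauses.

**Forbidden sets.** For each clause, form the set of negations of its literals. For each variable, form the set $\{\xi_i,\neg\xi_i\}$. Give each of these sets $C$ the capacity $\kappa_C=|C|-1$. An assignment is satisfying exactly when each $C$ contains at most $\kappa_C$ true literals. Each literal lies in at most $\Delta$ sets, so $\sum_C\kappa_C\le2N\Delta\le n$.

**Moves.** Take orthonormal vectors $b_{\ell,j}$, $f_i$ and $g_C$, indexed by literals $\ell$ and copies $j\le n^2$, by variables, and by forbidden sets. Put

$$w_{\ell,j}=\begin{cases}b_{\ell,j}+f_i&\text{if }\ell=\xi_i\text{ and }\xi_i\text{ is a coin},\\ b_{\ell,j}-f_i&\text{if }\ell=\neg\xi_i\text{ and }\xi_i\text{ is a coin},\\ b_{\ell,j}&\text{otherwise},\end{cases}\qquad\qquad o=\frac1{n'}\sum_C\kappa_Cg_C.$$

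Divide the rounds after $n$ into $r+1$ *stages*. Each block has a *writing stage*, consisting of the rounds $n+i$ with $\xi_i$ in the block. Its moves are the $w_{\ell,j}$ with $\ell$ a literal of the block. The rounds after $n'$ form the *checking stage*, whose moves are

$$-o,\qquad g_C-o,\qquad w_{\ell,j}+\sum_{C\ni\ell}g_C-o.$$

Since $|o|\le1$, every move $w$ has $|w|^2\le2\Delta+4\le M$.

**Outcomes.** The Brier game offers the same outcomes in every round. To enforce the stages, we use the slow decrease of $\alpha_t$ as a clock. For $n<t\le T$, let $\tau_t=T\alpha_t\in[1,2]$. For each *stamp* $t'\in\{n+1,\dots,T\}$ and each move $w$ of the stage containing $t'$, put into $Y$ the two points

$$y=\Big(w,\ \pm\rho,\ \frac{M\tau_{t'}^2}{\sqrt{LT}}\Big),\qquad\text{with $\rho>0$ chosen so that }|y|^2=2L+2M\tau_{t'}.$$

The last coordinate lies in $[0,1/(\lambda\sqrt n)]$, and so $2L\le\rho^2\le3L$. Add one more outcome, $z=(0,0,-\sqrt{L/T})$. Then $R^2\le3L$, and $K$ is polynomial in $N$ and $\lambda$.

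The history $h$ consists of $n$ copies of $z$. Thus $s=nz$ and $2s/T=z$.

**Lemma 5.1.** *Let $Q=L/4+\sum_{t>n}(2L\tau_t+M\tau_t^2)/T$. Then $U_n(s)=Q-\min D$, where the minimum is over processes and*

$$D=\mathbb E\sum_{t>n}\big(F_t+|d_t|^2\big).$$

*If $y_t$ has stamp $t'$, the fine is $F_t=M(\tau_t-\tau_{t'})^2/T\ge M(t-t')^2/T^3$. If $y_t=z$, then $F_t\ge M/T$.*

*Proof.* Define $F_t$ by $\alpha_t|y_t|^2+z\cdot y_t=(2L\tau_t+M\tau_t^2)/T-F_t$, and apply (2). For stamp $t'$, the left side equals $(2L\tau_t+2M\tau_t\tau_{t'}-M\tau_{t'}^2)/T$, and $|\tau_t-\tau_{t'}|\ge|t-t'|/T$. For $z$, the left side is at most $2L/T$. $\square$

**Lemma 5.2.** *If the defect is $0$, some process has $D\le4/\lambda^2$.*

*Proof.* Always use the stamp $t'=t$, so that there are no fines. The last coordinates of $\mu_t$ and $\alpha_tS_{t-1}$ both lie in $[0,1/(\lambda\sqrt n)]$. They contribute at most $1/(\lambda^2n)$ per round.

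The middle coordinate of $\alpha_tS_{t-1}$ has absolute value at most $\frac12\sqrt{3L}\le\rho$. Having chosen the move, randomize the sign of $\rho$ to match this coordinate in expectation. It then contributes nothing. It remains to choose the moves.

Follow a deterministic prover that always satisfies the formula, tossing each coin $\xi_i$ only in round $n+i$. In that round, play $w_{\ell,j}$, where $\ell$ is the true literal of $\xi_i$ and $j$ is uniform. The conditional mean of the move has squared norm at most $1/n^2$. It is orthogonal to the move part of $S_{t-1}$, which has squared norm at most $2N$. So the move part contributes at most $3N/n^2$ per writing round.

The move part of $S_{n'}$ is a sum of $n'$ checking moves. Indeed, take the checking move of each written $w_{\ell,j}$, fill the unused capacity of each $C$ with copies of $g_C-o$, and pad with $-o$. In the same way, $0$ is a sum of $n'$ checking moves.

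As long as we continue with checking moves, the move part of $S_{t-1}$ is a sum of $t-1$ of them. Since $(t-1)\alpha_t\le1$, the move part of $\alpha_tS_{t-1}$ lies in their convex hull. Play a random checking move with this mean, which contributes nothing.

In total, $D\le1/\lambda^2+3N^2/n^2=4/\lambda^2$. $\square$

**Lemma 5.3.** *If some process has $D\le9/\lambda^2$, the defect is less than $\gamma N$.*

*Proof outline.* The fines make moves from the wrong stage rare. Tracking in the checking stage forces the written literals nearly to respect the capacities. Tracking the $f$-coordinates forces the coins to be nearly fair. A prover can therefore simulate the process and read off a good assignment. The complete proof is in Appendix A. $\square$

### 5.1 Hardness of the Brier Game

By Lemmas 5.1–5.3, the values $V(h)$ in the two cases are separated by a known interval of length $5/(2\lambda^2)$. The Gram matrix and $Q$ can be computed to polynomially many bits in polynomial time.

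Apply Lemma 3.2 with $\eta=1/(16T\lambda^2)$, and put $W=G^{-1}$. In this *rounded game*, $W$ is rational and positive definite, the separation is at least $2/\lambda^2$, and $R^2\le4L$. So an estimate of $V(h)$ with error at most $\varepsilon R^2$ distinguishes the two cases, where

$$\varepsilon=\frac1{8\lambda^2L}.\tag{9}$$

Note that $1/\varepsilon$ is polynomial in $r$, $\Delta$ and $1/\gamma$, and does not otherwise depend on $N$.

**Theorem 5.4.** *For some absolute constant $\varepsilon>0$, it is NP-hard to compute $V(h)$ to within $\varepsilon R^2$, even when $h$ repeats a single vertex.*

*Proof.* For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $\gamma N$ clauses, even when each variable occurs in five clauses [Fei98]. Use a single choice block and $\Delta=6$. $\square$

**Theorem 5.5.** *Fix $\delta>0$. Computing $V(h)$ to within $K^{-\delta}R^2$ is PSPACE-hard and can be done in polynomial space. If a polynomial-time strategy has excess at most $K^{-\delta}R^2$ in every Brier game, then $\mathrm P=\mathrm{PSPACE}$.*

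*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [Sha92]. Make its messages into blocks. Append a choice block for the gate values of the verifier's circuit, with clauses saying that the circuit is evaluated correctly and accepts. The defect is $0$ for members of the language and at least $1/2$ for non-members.

With $\gamma=1/(2N)$, the $\varepsilon$ of (9) is inverse polynomial. Before rounding, duplicate an outcome until $K^{-\delta}\le\varepsilon$. This changes neither the values nor $R$, and proves hardness.

For membership, evaluate the recursion in the proof of Lemma 3.1 depth first. It has depth $T$, each node is a concave quadratic maximization, and errors add over the levels.

Now consider strategies. Take the rounded game without duplicates, with $K_0$ outcomes and $G\succeq(\eta/4)I$. Suppose that we can play it with excess $\zeta$. At a history $h'$, the minimax prediction $a^*$ minimizes

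$$a\mapsto\max_x\big\{\tfrac12\|a-x\|_W^2+V(h',x)\big\}.$$

This function is $(\eta/4)$-strongly convex, and our prediction $a$ minimizes it to within $\zeta$. Hence $\|a-a^*\|_2\le\sqrt{8\zeta/\eta}$.

If this is less than $1/K_0$, the largest coordinate $i$ of $a$ has $a_i^*>0$. Since $G$ is nonsingular, the distribution in Lemma 3.1 is $a^*$ itself. Therefore

$$V(h')=\tfrac12\|a^*-e_i\|_W^2+V(h',e_i).$$

Follow these outcomes from $h$ to the end of the game, using $a$ in place of $a^*$ in the losses. For a suitable inverse-polynomial $\zeta$, this computes $V(h)$ to within $1/(2\lambda^2)$ and decides the language.

To obtain excess $\zeta$ from the assumed strategy, duplicate an outcome of the rounded game until $5LK^{-\delta}\le\zeta/2$. Round again, with tolerance $\zeta/(16T)$. Run the strategy on the resulting game and merge the coordinates of the duplicates. By Lemma 3.2, the excess is at most $\zeta$. $\square$

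Theorem 5.4 does not by itself show that *playing* with excess $\varepsilon R^2$ is hard, because a learner need not know the value. For that we use the following assumption.

**Local generator assumption.** There are a constant $q$ and polynomial-time constructible maps $H_m:\{0,1\}^m\to\{0,1\}^{2m}$ with two properties. Each output bit depends on at most $q$ input bits. No probabilistic polynomial-time test distinguishes the output on a uniform seed from a uniform string with non-negligible advantage.

Linear-stretch local generators are constructed in [AIK08] from an assumption on decoding sparsely generated linear codes.

**Theorem 5.6.** *Under the local generator assumption, there are a constant $\varepsilon>0$, depending only on $q$, and a polynomial-time constructible sequence of Brier games such that every polynomial-time strategy has excess greater than $\varepsilon R^2$ in all but finitely many of them.*

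*Proof.* The formula has a coin block $\xi_1,\dots,\xi_{2m}$, followed by a choice block of copies of the seed bits. A seed bit that feeds $j$ outputs gets $\lceil j/(4q)\rceil$ copies, each feeding at most $4q$ outputs. There are at most $3m/2$ copies, and we do not require them to agree. For each $i$, at most $2^q$ clauses say that $\xi_i$ equals output $i$ evaluated on its copies. Thus $r=2$, $\Delta=4q2^q+1$ and $N\le7m/2$.

The copies can produce at most $2^{3m/2}$ output strings. A Hamming ball of radius $m/25$ in $\{0,1\}^{2m}$ has at most $2^{0.3m}$ points. So for $m\ge5$, with probability at least $1/2$ over the coins, every choice violates at least $m/25$ clauses. The defect is at least $N/200$. Taking $\gamma=1/200$, Lemma 5.3 gives $U_n(s)\le Q-9/\lambda^2$.

Run a polynomial-time strategy on the rounded game, and evaluate its predictions in the unrounded one. The adversary draws a uniform seed, takes $H_m(\text{seed})$ as the coins, and sets the copies according to the seed. This satisfies every clause, so the adversary can follow the process of Lemma 5.2. By (3), the expected payoff is $Q+\mathbb E\sum_tX_t$.

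After the coin stage, condition on the seed as well as on the past. Then $\mathbb E[X_t\mid\text{seed, past}]\ge-|d_t|^2$, and the per-round bounds of Lemma 5.2 apply.

During the coin stage, the same bounds would apply if the coins were uniform. The sum of the $X_t$ over this stage is polynomially bounded. Given the coins, it can be sampled in polynomial time with exponentially small error. By pseudorandomness, its expectations under the two coin distributions differ by $o(1)$.

The expected payoff is therefore at least $Q-4/\lambda^2-o(1)$, and some fixed continuation achieves this much. After rounding, the excess is at least $2/\lambda^2-o(1)$, whereas $\varepsilon R^2\le1/(2\lambda^2)$ by (9). $\square$

## 6 Conclusion

Without alignment, a learner can still come within $R^2/4$ of optimal in every subgame of the Brier game, by choosing a new centre in each round. For polynomial-time algorithms, this is the right order of magnitude. That holds for values unless $\mathrm P=\mathrm{NP}$, and for strategies under the local generator assumption. Exact subgame-perfect play is PSPACE-hard.

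The constants in the lower bounds are very small, and we have not optimized them. The hard matrices have growing dimension and are badly conditioned, so the lower bounds do not address a fixed $W$ or a bounded condition number. We also do not know whether Theorem 5.6 follows from a worst-case assumption.

## References

[ADR25] A. Assos, Y. Dagan and N. Rajaraman. Computational intractability of strategizing against online learners. arXiv:2503.04202, 2025.

[AIK08] B. Applebaum, Y. Ishai and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity* 17, 2008.

[Bar15] P. L. Bartlett. Efficient minimax strategies for online prediction. Lecture slides, Caltech, 2015. Joint work with F. Hedayati, W. M. Koolen and A. Malek.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

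[FL98] M. Frances and A. Litman. Optimal mistake bound learning is hard. *Information and Computation* 144, 1998.

[KMB14] W. M. Koolen, A. Malek and P. L. Bartlett. Efficient minimax strategies for square loss games. *NIPS*, 2014.

[Mal17] A. Malek. *Efficient Sequential Decision Making*. PhD thesis, UC Berkeley, report UCB/EECS-2017-94, 2017.

[Pap85] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, 1985.

[RSS12] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.

[Sha92] A. Shamir. IP = PSPACE. *Journal of the ACM* 39, 1992.

[TW00] E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. *COLT*, 2000.

## A Proofs

*Proof of Lemma 5.3.* Fix a process with $D\le9/\lambda^2$, and note that $\sqrt\lambda\ge88$. By Cauchy–Schwarz,

$$\sum_{t>n}\mathbb E|d_t|\le\sqrt{nD}\le3\sqrt{N/\lambda}.\tag{10}$$

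**Stray rounds.** Call round $t$ *stray* if $y_t=z$ or if the stamp of $y_t$ lies in a different stage from $t$. Let $Z$ be the number of stray rounds, and put $\omega=N/(r\lambda)$.

At most $2r\omega$ rounds are at distance less than $\omega$ from another stage. Every other stray round is fined at least $M\omega^2/T^3$. Hence

$$\mathbb EZ\le2r\omega+\frac{DT^3}{M\omega^2}\le\frac{3N}{\lambda}.\tag{11}$$

Say that $(\ell,j)$, and also $\ell$, is *written* when $w_{\ell,j}$ is the move of a non-stray writing round.

**Capacities.** The *load* of $C$ is the number of rounds in which a literal of $C$ is written. Let $\mathcal O$ be the family of sets whose load exceeds their capacity, and put

$$\kappa=\sum_{C\in\mathcal O}\kappa_C,\qquad O=\sum_{C\in\mathcal O}(\text{load of }C-\kappa_C).$$

The total load is at most $N\Delta$, so $\kappa\le N\Delta$ and $|\mathcal O|\le N\Delta$. Define the test vector

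$$\theta=\sum_{C\in\mathcal O}\Big(\sum_{(\ell,j)\text{ written},\ \ell\in C}b_{\ell,j}-g_C\Big),$$

where the inner sum runs over distinct pairs. This vector is determined by the first $n'$ rounds, and $|\theta|^2\le2N\Delta^2$. Every outcome has $|\theta\cdot y|\le\Delta$. Every checking move has $\theta\cdot w\le-\theta\cdot o=\kappa/n'$.

Write $Z=Z_1+Z_2$ for the numbers of stray rounds up to and after $n'$. Then

$$\theta\cdot S_{n'}\ge\kappa+O-\Delta Z_1,\qquad\theta\cdot(S_T-S_{n'})\le\frac{T-n'}{n'}\,\kappa+\Delta Z_2.\tag{12}$$

On the other hand, $\mathbb E[\alpha_tS_t\mid\text{past}]=\alpha_{t-1}S_{t-1}+\alpha_td_t$. Sum this over $t>n'$ and put $\beta=\tau_{n'}-1$ to get

$$\mathbb E\,\theta\cdot(S_T-S_{n'})=\beta\,\mathbb E\,\theta\cdot S_{n'}+\sum_{t>n'}\tau_t\,\mathbb E\,\theta\cdot d_t.\tag{13}$$

Since $1/(n'+1)\le\alpha_{n'}\le1/n'$, we have $\frac12\le\beta\le1$ and $(T-n')/n'-\beta\le2/n$. Combining (10), (12) and (13) gives

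$$\tfrac12\,\mathbb EO\le\frac{2N\Delta}{n}+\Delta\,\mathbb EZ+2\sqrt{2N}\,\Delta\cdot3\sqrt{N/\lambda}.$$

With (11), this yields

$$\mathbb EO\le18\Delta N/\sqrt\lambda.\tag{14}$$

**Coins.** In a round $t$ of a coin stage, let $p_{t,i}^+$ and $p_{t,i}^-$ be the conditional probabilities of writing $\xi_i$ and $\neg\xi_i$.

The $f$-part of every outcome has $\ell_1$-norm at most $1$. So the $f$-part of $\mu_t$ differs from $\sum_i(p^+_{t,i}-p^-_{t,i})f_i$ by at most $\Pr(t\text{ is stray}\mid\text{past})$ in $\ell_1$-norm. Since $\mu_t=d_t+\alpha_tS_{t-1}$, that $f$-part itself has $\ell_1$-norm at most $\sqrt N|d_t|+N/n$. Summing over the coin stages and using (10) and (11),

$$\mathbb E\sum_{t,i}|p^+_{t,i}-p^-_{t,i}|\le\mathbb EZ+\frac{3N}{\sqrt\lambda}+\frac N\lambda\le\frac{4N}{\sqrt\lambda}.\tag{15}$$

**The prover.** The prover simulates the process stage by stage. It simulates a choice stage with private randomness. It then sets each variable of the block according to the first of its literals to be written, or arbitrarily if there is none.

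In a round $t$ of a coin stage, it privately selects one of the following alternatives.

- For each $i$, with probability $2\min(p^+_{t,i},p^-_{t,i})$, it makes a *fair draw* of $\xi_i$. The first fair draw of $\xi_i$ writes the literal made true by the real coin $\xi_i$. Later fair draws use private fair coins.
- For each $i$, with probability $|p^+_{t,i}-p^-_{t,i}|$, it makes a *biased draw*, which writes the likelier literal of $\xi_i$.
- With the remaining probability, the round is stray.

It samples the rest of the outcome from the appropriate conditional law. Each real coin is consulted at most once, and at that moment it is independent of the simulation so far. The simulated sequence therefore has the law of the process. The number $B$ of biased draws has expectation bounded by (15).

Call a variable *recorded* if its true literal is written. An unrecorded variable either had a biased draw or had neither literal written. There are $N-Z_1$ writes, and at most $O$ of them repeat a variable, because $\{\xi_i,\neg\xi_i\}$ has capacity $1$. Hence at most $B+Z+O$ variables are unrecorded.

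If a clause is violated and all its variables are recorded, its forbidden set belongs to $\mathcal O$. There are at most $O$ such clauses. Each unrecorded variable accounts for at most $\Delta-1$ further violations. By (11), (14) and (15), the defect is at most

$$\Delta\,\mathbb E(O+Z+B)\le\frac{\Delta(18\Delta+5)N}{\sqrt\lambda}\le\frac{21\Delta^2N}{\sqrt\lambda}<\gamma N.\qquad\square$$
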